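\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\given}{\,|\,}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Posterior Limits in Conjugate Geostatistical Models Using a Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Zhang, Tang and Banerjee on the conjugate Mat\'ern model with a fixed noise-to-spatial variance ratio $\delta^2$. The theorem states that, under infill sampling, the posterior of the nugget concentrates at its true value $\tau_0^2$ and the posterior of the partial sill concentrates at $\tau_0^2/\delta^2$. Adding a continuous function to the data does not change the limit of the sufficient statistic. We therefore keep the noise and exchange the latent field for one that makes the fitted model correct, whereupon the statistic is a scaled chi-squared variable. The proof needs no eigenvalue or trace estimate and no equivalence of Gaussian measures. It gives almost sure convergence in every dimension, for arbitrary locations in a bounded set, and with misspecified smoothness. The companion theorems on prediction and stacking follow with fewer hypotheses.
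\end{abstract}

\maketitle

\section{Introduction}

Geostatistical models describe point-referenced measurements as a latent spatial field observed with noise. When locations accumulate in a bounded region, some covariance parameters of the field cannot be estimated consistently \citep{Stein99, Zhang04}, although the noise variance, or nugget, can be \citep{TZB21}. \citet{ZTB23} respond by fixing the correlation parameters and the ratio $\delta^2$ of the nugget to the partial sill. Each choice yields a conjugate model, and these models are combined by predictive stacking. Since the fixed values will usually be wrong, the basic theoretical question is what such a model learns. Their Theorem~3.1 answers it for the Mat\'ern family: the nugget is recovered whatever decay and ratio are chosen, and the partial sill settles at the true nugget divided by $\delta^2$.

Their proof imports two substantial results from \citet{TZB21}. The first is the equivalence of Mat\'ern measures with a common microergodic parameter, which builds on \citet{Zhang04} and reduces the problem to a correctly specified decay. This equivalence is established there for dimension $d \le 3$, and it fails for $d \ge 5$ \citep{Anderes10}. The second is a decay estimate for the eigenvalues of the correlation matrix, derived from the theory of scattered data approximation. A diagonalization and a law of large numbers for weighted chi-squared variables complete the argument.

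Related work also relies on spectral information. \citet[Theorem~6]{LL22} prove convergence in probability of the same quadratic form in random design regression, assuming a smoothness condition on the signal and, among other things, that the trace of the smoothing matrix is $o(n)$. \citet[Corollary~7]{JAT26} bound this trace sharply for Mat\'ern kernels and arbitrary designs, using low rank approximation and sampling inequalities. Their bound could stand in for the second ingredient above. For models in which the nugget has its own prior, see \citet{dJvZ13} and \citet{LSZ22}.

Our contribution is a proof that needs neither ingredient, nor a substitute for either. It couples the data with a second data set that has the same noise and follows the fitted model exactly. The only estimate concerns a single continuous function, and its components are familiar. They are the Fourier expression for the reproducing kernel Hilbert space norm \citep[Theorem~10.12]{Wendland04}, the fact that this norm bounds the quadratic form in the likelihood \citep[see, e.g.,][]{KWTOS20}, and uniform approximation as in the theory of universal kernels \citep{Steinwart01}. We prove the estimate directly. We are not aware of an earlier use of the coupling for this problem.

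Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:theory} states the theorem and its consequences, and Section~\ref{sec:conclusion} discusses what is left open. Appendix~\ref{app:main} contains the entire proof of the theorem. The other appendices concern only the consequences.

\section{Bayesian spatial models}\label{sec:model}

\subsection{Overview}
The Mat\'ern correlation function on $\RR^d$ with parameters $\Phi = \{\phi, \nu\}$, where $\phi > 0$ is the decay and $\nu > 0$ is the smoothness, has the spectral representation
\begin{equation}\label{eq:matern}
R_\Phi(s,t) = \int_{\RR^d} e^{\ii u^\T (s-t)} f_\Phi(u)\, du, \qquad
f_\Phi(u) = \frac{c_\Phi}{(\phi^2 + |u|^2)^{\nu + d/2}},
\end{equation}
where $c_\Phi$ makes $f_\Phi$ a probability density \citep[Chapter~2]{Stein99}. Under the data generating law $\PP_0$, with expectation $\E_0$,
\begin{equation}\label{eq:truth}
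y(s) = z(s) + \varepsilon(s), \qquad z \sim \mathrm{GP}(0, \sigma_0^2 R_{\Phi_0}), \qquad \Phi_0 = \{\phi_0, \nu_0\},
\end{equation}
and the errors $\varepsilon(s) \sim \mathcal{N}(0, \tau_0^2)$ are independent of each other and of $z$.

For each $n$ we observe $y$ on a deterministic set $\chi_n = \{s_1, \ldots, s_n\}$ in a domain $\D \subset \RR^d$. The sets need not be nested. In matrix expressions, a function stands for the vector of its values on $\chi_n$. \citet{ZTB23} work under the infill condition
\begin{equation}\label{eq:infill}
\sup_{s \in \D} \min_{1 \le i \le n} |s - s_i| \asymp n^{-1/d}.
\end{equation}
This condition implies that $\D$ is bounded, because finitely many balls then cover $\D$.

\subsection{Conjugate Bayesian spatial model}
Fix $\Phi$ and $\delta^2, a_\sigma, b_\sigma > 0$. Let $R_n = (R_\Phi(s_i, s_j))_{i,j \le n}$ and $V_n = R_n + \delta^2 I_n$. With the latent field integrated out, the fitted model is
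\begin{equation}\label{eq:fitted}
y \given \sigma^2 \sim \mathcal{N}(0, \sigma^2 V_n), \qquad \sigma^2 \sim \mathrm{IG}(a_\sigma, b_\sigma), \qquad \tau^2 = \delta^2 \sigma^2 .
\end{equation}
Multiplying the likelihood by the prior gives
\begin{equation}\label{eq:posterior}
\sigma^2 \given y \sim \mathrm{IG}\Big(a_\sigma + \frac n2,\; b_\sigma + \frac n2 \|y\|_n^2\Big),
\qquad \text{where } \|v\|_n^2 := \frac1n\, v^\T V_n^{-1} v .
\end{equation}
The data thus enter only through the norm $\|y\|_n$.

\section{Theoretical results}\label{sec:theory}

Throughout, $d \ge 1$ is arbitrary, $\D$ is bounded, and $\theta := \tau_0^2/\delta^2$.

\subsection{Posterior inference for the Mat\'ern model}

\begin{theorem}[Posterior limits of the partial sill and the nugget]\label{thm:main}
For any $\Phi$, any $\delta^2 > 0$ and any location sets $\chi_n \subset \D$, the posterior distributions under \eqref{eq:fitted} satisfy, $\PP_0$-almost surely,
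\begin{equation}\label{eq:limit}
p(\sigma^2 \given y) \longrightarrow \mathrm{Dirac}(\tau_0^2/\delta^2)
\quad \text{and} \quad
p(\tau^2 \given y) \longrightarrow \mathrm{Dirac}(\tau_0^2)
\end{equation}
weakly as $n \to \infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~3.1 of \citet{ZTB23} is the case in which $\nu = \nu_0$ and \eqref{eq:infill} holds. To see the idea, draw a new field $z' \sim \mathrm{GP}(0, \theta R_\Phi)$ and add the \emph{original} noise to it. The resulting data $y' = z' + \varepsilon$ follow \eqref{eq:fitted} with $\sigma^2 = \theta$, so $n\|y'\|_n^2$ is $\theta$ times a chi-squared variable. The noise cancels in $y - y' = z - z'$, which leaves a continuous function, and the norm $\|\cdot\|_n$ of a continuous function tends to zero.

The original proof also passes to an auxiliary model. It chooses one that is equivalent to $\PP_0$, and this requirement dictates the partial sill. The variance ratio then remains misspecified, which is why eigenvalues appear. A coupling leaves the partial sill free, so the decay, the smoothness and the ratio are all corrected in one step.

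The argument carries over to a model with predictors. Let $X$ be any $n \times p$ design matrix with $p$ fixed, and let $\mu_\beta \in \RR^p$ and a positive definite matrix $V_\beta$ be given.

\begin{proposition}[Posterior limits with a trend]\label{prop:trend}
Suppose that $y = X\beta_0 + z + \varepsilon$, with $z$ and $\varepsilon$ as in \eqref{eq:truth}. Fit $y \given \beta, \sigma^2 \sim \mathcal{N}(X\beta, \sigma^2 V_n)$ with priors $\beta \given \sigma^2 \sim \mathcal{N}(\mu_\beta, \sigma^2 V_\beta)$ and $\sigma^2 \sim \mathrm{IG}(a_\sigma, b_\sigma)$. Then \eqref{eq:limit} holds almost surely.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:trend}.
\end{proof}

For Mat\'ern kernels, this identifies the limit studied in Appendix~F of \citet{ZTB23} without the equivalence and trace assumptions made there.

\subsection{Posterior prediction for the Mat\'ern model}
We return to the model without trend. For $s_0 \in \D$, put
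\[
J_n = (R_\Phi(s_0, s_i))_{i \le n}, \qquad \hat z(s_0) = J_n^\T V_n^{-1} y, \qquad v_n = 1 - J_n^\T V_n^{-1} J_n \in [0,1].
\]
Under the fitted model, $z(s_0) \given y, \sigma^2 \sim \mathcal{N}(\hat z(s_0), \sigma^2 v_n)$. Let $Z_n(s_0)$ be a draw from $p(z(s_0) \given y)$, independent of the true field given $y$. Define $E_{1,n} = \E_0(z(s_0) - \hat z(s_0))^2$ and $E_{2,n} = \theta v_n$.

\begin{proposition}[Posterior predictive error]\label{prop:pred}
We have
\begin{equation}\label{eq:decomp}
\E_0(Z_n(s_0) - z(s_0))^2 = E_{1,n} + E_{2,n} + o(1).
\end{equation}
If \eqref{eq:infill} holds and $s_0$ is not an isolated point of $\D$, then $E_{2,n} \to 0$. If also $\nu \le \nu_0$, then $E_{1,n} \to 0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:pred}.
\end{proof}

Equation \eqref{eq:decomp} is Theorem~3.2 of \citet{ZTB23}, who support the vanishing of the two terms by a calculation on an infinite grid and by numerical experiments. Our bound on $v_n$ uses nearby observations, an idea found in \citet{LUH19}. Comparing prediction errors through spectral densities is classical \citep[Chapter~3]{Stein99}.

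\subsection{Stacking of means}
Consider $G$ candidate models of the form \eqref{eq:fitted}, with parameters $\{\phi_g, \nu_g, \delta_g^2\}$. Under model $g$, let $\hat y_g(s_i)$ be the leave-one-out predictive mean of $y(s_i)$ for $1 \le i \le n$. At an unobserved location $s_0$, the predictive mean of $y(s_0)$ is $\hat z_g(s_0)$, and we write $E^g_{1,n}$ for the corresponding $E_{1,n}$.

\begin{proposition}[Prediction error for stacking]\label{prop:stack}
Let $w_g = w_g(y)$ be any nonnegative weights with sum one. Then
\begin{equation}\label{eq:loo}
\frac1n \sum_{i=1}^n \E_0\big(z(s_i) - \hat y_g(s_i)\big)^2 \to 0 \quad \text{for each } g,
\end{equation}
and
\begin{equation}\label{eq:cv}
\E_0\, \frac1n \sum_{i=1}^n \Big(y(s_i) - \sum_{g=1}^G w_g \hat y_g(s_i)\Big)^2 \to \tau_0^2 .
\end{equation}
If $E^g_{1,n} \to 0$ for each $g$, then also $\E_0\big(y(s_0) - \sum_g w_g \hat z_g(s_0)\big)^2 \to \tau_0^2$, so the difference between the two risks tends to zero.
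\end{proposition}

\begin{proof}
See Appendix~\ref{app:stack}.
\end{proof}

This contains Proposition~3.3 and Theorem~3.4 of \citet{ZTB23}. In the latter, \eqref{eq:loo} is a hypothesis.

\section{Conclusion and future work}\label{sec:conclusion}

The limit $\tau_0^2/\delta^2$ is the one value of the partial sill at which the fitted model has the correct noise level. Every other misspecification of the covariance changes the data by a continuous function and disappears in the limit. Indeed, the proof of Theorem~\ref{thm:main} uses nothing about the true field except the continuity of its paths, so that field need not be Gaussian or stationary.

The argument is qualitative, and we have not derived a rate of convergence. We have also not settled whether $E_{1,n} \to 0$ at a fixed location when $\nu > \nu_0$. For such candidates this remains a hypothesis in the last assertion of Proposition~\ref{prop:stack}, as it is in \citet{ZTB23}.

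\begin{thebibliography}{99}

\bibitem[Anderes(2010)]{Anderes10}
Anderes, E. (2010). ``On the consistent separation of scale and variance for Gaussian random fields.'' \emph{Annals of Statistics}, 38(2): 870--893.

\bibitem[de~Jonge and van Zanten(2013)]{dJvZ13}
de~Jonge, R. and van Zanten, H. (2013). ``Semiparametric Bernstein--von Mises for the error standard deviation.'' \emph{Electronic Journal of Statistics}, 7: 217--243.

\bibitem[Dubrule(1983)]{Dubrule83}
Dubrule, O. (1983). ``Cross validation of kriging in a unique neighborhood.'' \emph{Mathematical Geology}, 15(6): 687--699.

\bibitem[Janz et~al.(2026)]{JAT26}
Janz, D., Akhavan, A., and Tsybakov, A.~B. (2026). ``Maximum effective dimension and information gain.'' arXiv:2608.24450.

\bibitem[Kallenberg(2002)]{Kallenberg02}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}. Springer, 2nd edition.

\bibitem[Karvonen et~al.(2020)]{KWTOS20}
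Karvonen, T., Wynne, G., Tronarp, F., Oates, C.~J., and S\"arkk\"a, S. (2020). ``Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions.'' arXiv:2001.10965.

\bibitem[Lederer et~al.(2019)]{LUH19}
Lederer, A., Umlauft, J., and Hirche, S. (2019). ``Posterior variance analysis of Gaussian processes with application to average learning curves.'' arXiv:1906.01404.

\bibitem[Li et~al.(2022)]{LSZ22}
Li, C., Sun, S., and Zhu, Y. (2022). ``Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget.'' arXiv:2207.10239.

\bibitem[Liu and Li(2022)]{LL22}
Liu, Z. and Li, M. (2022). ``Optimal plug-in Gaussian processes for modelling derivatives.'' arXiv:2210.11626.

\bibitem[Stein(1999)]{Stein99}
Stein, M.~L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

\bibitem[Steinwart(2001)]{Steinwart01}
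Steinwart, I. (2001). ``On the influence of the kernel on the consistency of support vector machines.'' \emph{Journal of Machine Learning Research}, 2: 67--93.

\bibitem[Tang et~al.(2021)]{TZB21}
Tang, W., Zhang, L., and Banerjee, S. (2021). ``On identifiability and consistency of the nugget in Gaussian spatial process models.'' \emph{Journal of the Royal Statistical Society, Series B}, 83(5): 1044--1070.

\bibitem[Wendland(2004)]{Wendland04}
Wendland, H. (2004). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Zhang(2004)]{Zhang04}
Zhang, H. (2004). ``Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics.'' \emph{Journal of the American Statistical Association}, 99(465): 250--261.

\bibitem[Zhang et~al.(2023)]{ZTB23}
Zhang, L., Tang, W., and Banerjee, S. (2023). ``Bayesian geostatistics using predictive stacking.'' arXiv:2304.12414.

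\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first recall why a Mat\'ern field may be taken to have continuous paths. For $0 < \alpha < \min(\nu, 1)$, the inequality $1 - \cos x \le 2|x|^{2\alpha}$ and \eqref{eq:matern} give
\[
1 - R_\Phi(s,t) \le 2|s-t|^{2\alpha} \int |u|^{2\alpha} f_\Phi(u)\, du ,
\]
and the integral is finite. The increments are Gaussian, so their $k$-th absolute moments are at most $C_k |s-t|^{\alpha k}$ for every $k$. Kolmogorov's criterion \citep[Theorem~3.23]{Kallenberg02} states that one such bound with $\alpha k > d$ yields a continuous version.

\begin{lemma}\label{lem:cont}
For every continuous function $h : \RR^d \to \RR$, we have $\|h\|_n \to 0$.
\end{lemma}

\begin{proof}
Let $\psi$ be a real smooth function with compact support, and write $\psi(s) = \int e^{\ii u^\T s} \hat\psi(u)\, du$. The constant $C_\psi = \int |\hat\psi|^2/f_\Phi$ is finite, because $\hat\psi$ decays faster than any power and $1/f_\Phi$ grows polynomially. Put $c = V_n^{-1}\psi$ and $q = n\|\psi\|_n^2 = c^\T \psi = c^\T V_n c$. By the Cauchy--Schwarz inequality and \eqref{eq:matern},
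\[
q^2 = \Big| \int \hat\psi(u) \sum_j c_j e^{\ii u^\T s_j}\, du \Big|^2
\le C_\psi \int \Big| \sum_j c_j e^{\ii u^\T s_j} \Big|^2 f_\Phi(u)\, du
= C_\psi\, c^\T R_n c \le C_\psi\, q .
\]
Hence $\|\psi\|_n^2 \le C_\psi/n$. Since $V_n \succeq \delta^2 I_n$,
\[
\|h\|_n \le \|\psi\|_n + \|h - \psi\|_n \le \sqrt{C_\psi/n} + \delta^{-1} \sup_{\D} |h - \psi| .
\]
As $\D$ is bounded, the supremum can be made arbitrarily small: take for $\psi$ a Weierstrass polynomial approximation to $h$, multiplied by a smooth cutoff equal to one on $\D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarge the probability space to carry $z' \sim \mathrm{GP}(0, \theta R_\Phi)$, independent of $(z, \varepsilon)$, and take $z$ and $z'$ with continuous paths. Set $y' = z' + \varepsilon$.

On $\chi_n$, the vector $y'$ is centered Gaussian with covariance $\theta R_n + \tau_0^2 I_n = \theta V_n$. Thus $n\|y'\|_n^2$ has the law of $\theta U_n$, where $U_n$ is chi-squared with $n$ degrees of freedom. The moments $\E(U_n/n - 1)^4 = 12(n+4)/n^3$ are summable, so Markov's inequality and the Borel--Cantelli lemma give $\|y'\|_n^2 \to \theta$ almost surely. By Lemma~\ref{lem:cont}, applied to each path of $z - z'$,
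\[
\big|\, \|y\|_n - \|y'\|_n \big| \le \|y - y'\|_n = \|z - z'\|_n \to 0 .
\]
Therefore $\|y\|_n^2 \to \theta$ almost surely. This event involves only $y$, so it has $\PP_0$-probability one.

On this event, the posterior \eqref{eq:posterior} has mean and variance
\begin{equation}\label{eq:moments}
m_n = \frac{2b_\sigma + n\|y\|_n^2}{2a_\sigma + n - 2} \to \theta
\qquad \text{and} \qquad
\frac{2m_n^2}{2a_\sigma + n - 4} \to 0 .
\end{equation}
Chebyshev's inequality gives the first limit in \eqref{eq:limit}, and $\tau^2 = \delta^2\sigma^2$ gives the second.
\end{proof}

\section{Proof of Proposition~\ref{prop:trend}}\label{app:trend}

Let $W_n = V_n + X V_\beta X^\T$ and $\|v\|_{n,*}^2 = v^\T W_n^{-1} v/n$. Integrating out $\beta$ shows that the posterior of $\sigma^2$ is \eqref{eq:posterior} with $\|y - X\mu_\beta\|_{n,*}$ in place of $\|y\|_n$.

Since $W_n \succeq V_n$, we have $\|\cdot\|_{n,*} \le \|\cdot\|_n$. For $b \in \RR^p$, put $c = W_n^{-1} X b$ and $q = n\|Xb\|_{n,*}^2 = c^\T X b = c^\T W_n c$. By the Cauchy--Schwarz inequality,
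\[
q^2 \le (b^\T V_\beta^{-1} b)(c^\T X V_\beta X^\T c) \le (b^\T V_\beta^{-1} b)\, q ,
\]
so $\|Xb\|_{n,*} \to 0$.

Now draw $\beta' \sim \mathcal{N}(\mu_\beta, \theta V_\beta)$ independently of $(z, z', \varepsilon)$, and set $y' = X\beta' + z' + \varepsilon$. Then $y' - X\mu_\beta \sim \mathcal{N}(0, \theta W_n)$ and
\[
\|y - y'\|_{n,*} \le \|X(\beta_0 - \beta')\|_{n,*} + \|z - z'\|_n \to 0 .
\]
As in Appendix~\ref{app:main}, it follows that $\|y - X\mu_\beta\|_{n,*}^2 \to \theta$ almost surely, and \eqref{eq:limit} follows from Chebyshev's inequality. \qed

\section{Proof of Proposition~\ref{prop:pred}}\label{app:pred}

Let $\xi$ be any of the processes $y$, $z$, $z'$ in Appendix~\ref{app:main}. Then $\|\xi\|_n^4 \le \delta^{-4} n^{-1} \sum_i \xi(s_i)^4$ has bounded expectation. By uniform integrability, the almost sure limits obtained there also hold in mean:
\begin{equation}\label{eq:mean}
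\E_0\|y\|_n^2 \to \theta, \qquad \E_0\|z\|_n^2 \to 0, \qquad \frac{\theta}{n} \tr(V_n^{-1} R_n) = \E\|z'\|_n^2 \to 0 .
\end{equation}
Given $y$ and the true field, $Z_n(s_0)$ has mean $\hat z(s_0)$ and variance $m_n v_n$. The left side of \eqref{eq:decomp} therefore equals $E_{1,n} + v_n \E_0 m_n$. By \eqref{eq:moments} and \eqref{eq:mean}, $\E_0 m_n \to \theta$, which proves \eqref{eq:decomp}.

For the remaining claims, consider
\[
L(c) = \int \Big| e^{\ii u^\T s_0} - \sum_{j=1}^n c_j e^{\ii u^\T s_j} \Big|^2 f_\Phi(u)\, du + \delta^2 |c|^2 = 1 - 2c^\T J_n + c^\T V_n c .
\]
Its minimum over $c \in \RR^n$ is $v_n$, attained at $c_* = V_n^{-1} J_n$. Fix $k$. Since $s_0$ is not isolated, every open ball around $s_0$ contains $k$ disjoint balls centered in $\D$. By \eqref{eq:infill}, each of these meets $\chi_n$ for large $n$. Hence the $k$ points $t_1, \ldots, t_k$ of $\chi_n$ nearest to $s_0$ converge to $s_0$. Giving each of them weight $1/k$ and using convexity,
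\[
v_n \le \frac2k \sum_{j=1}^k \{1 - R_\Phi(s_0, t_j)\} + \frac{\delta^2}{k} \longrightarrow \frac{\delta^2}{k} .
\]
As $k$ is arbitrary, $v_n \to 0$ and so $E_{2,n} \to 0$.

Finally, $E_{1,n}$ is the first expression for $L(c_*)$ with $\sigma_0^2 f_{\Phi_0}$ and $\tau_0^2$ in place of $f_\Phi$ and $\delta^2$. If $\nu \le \nu_0$, then $M = \sup_u f_{\Phi_0}(u)/f_\Phi(u)$ is finite, and $E_{1,n} \le \max(\sigma_0^2 M, \theta)\, v_n \to 0$. \qed

\section{Proof of Proposition~\ref{prop:stack}}\label{app:stack}

Fix a candidate model and drop the index $g$. Put $\kappa_i = 1/(V_n^{-1})_{ii}$, so that $\delta^2 \le \kappa_i \le (V_n)_{ii} = 1 + \delta^2$. Gaussian conditioning gives the leave-one-out identity $y(s_i) - \hat y(s_i) = \kappa_i (V_n^{-1} y)_i$ \citep{Dubrule83}. The error $\varepsilon(s_i)$ is independent of $z(s_i) - \hat y(s_i)$, and $V_n^{-2} \preceq \delta^{-2} V_n^{-1}$. Hence
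\begin{align*}
\E_0\big(z(s_i) - \hat y(s_i)\big)^2
&= \kappa_i^2\, \E_0 (V_n^{-1} z)_i^2 + \tau_0^2 \kappa_i^2 (V_n^{-2})_{ii} - \tau_0^2 \\
&\le \kappa_i^2\, \E_0 (V_n^{-1} z)_i^2 + \theta(\kappa_i - \delta^2).
\end{align*}
Because $V_n^{-1} R_n = I_n - \delta^2 V_n^{-1}$, we have $0 \le \kappa_i - \delta^2 = \kappa_i (V_n^{-1} R_n)_{ii}$. Averaging over $i$ bounds the left side of \eqref{eq:loo} by
\[
\frac{(1+\delta^2)^2}{\delta^2}\, \E_0\|z\|_n^2 + (1+\delta^2)\, \frac{\theta}{n} \tr(V_n^{-1} R_n),
\]
which tends to zero by \eqref{eq:mean}.

The stacked residual at $s_i$ is $\varepsilon(s_i) + r_i$, where $r_i = \sum_g w_g \{z(s_i) - \hat y_g(s_i)\}$. By convexity, $r_i^2 \le \sum_g \{z(s_i) - \hat y_g(s_i)\}^2$, however the weights depend on $y$. Minkowski's inequality and \eqref{eq:loo} give
\[
\bigg| \Big( \E_0\, \frac1n \sum_{i=1}^n \{\varepsilon(s_i) + r_i\}^2 \Big)^{1/2} - \tau_0 \bigg|
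\le \Big( \E_0\, \frac1n \sum_{i=1}^n r_i^2 \Big)^{1/2} \to 0 ,
\]
which is \eqref{eq:cv}. The same two inequalities at $s_0$ show that the root mean squared error of $\sum_g w_g \hat z_g(s_0)$ as a predictor of $y(s_0)$ differs from $\tau_0$ by at most $(\sum_g E^g_{1,n})^{1/2}$. This proves the last assertion. \qed

\end{document}
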